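# Empirical Coordination in a Triangular Multiterminal Network Is Uncomputable, Even for a Function of Independent Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the empirical coordination capacity region of the triangular multiterminal network can be computed from the target distribution. In this network two terminals observe i.i.d. sources, the first sends a message to the second, and both send messages to a third terminal. We show that the region cannot be computed, even when the sources are independent and uniform and the third terminal must only output a deterministic function of them. For every constant $G$, no algorithm that takes the finite alphabets and the function as input locates the region to within $G$ bits. Hence no single-letter formula with computably bounded auxiliary alphabets comes within a constant gap. In contrast, this problem has known single-letter solutions whenever one of the three links is removed or made unlimited. We prove the same inapproximability for the cascade multiterminal network with independent sources, at zero distortion under a joint distortion measure. The proofs rest on the undecidability of subgroup tests, due to Bowen, Chapman, Lubotzky and Vidick.

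## I. Introduction

A central aim of source coding theory is to describe achievable rates by a finite optimization problem. Shannon did this for one source [1], and Slepian and Wolf for two separately encoded sources [2]. Körner and Marton showed that recovering a function of the sources can call for algebraic codes [3]. Orlitsky and Roche solved function computation for a receiver that knows one source [4]. Kaspi and Berger studied two encoders, one of which sends a message to the other [5]. Cuff, Su and El Gamal gave inner and outer bounds for the cascade multiterminal network, in which the first encoder reaches the receiver only through the second [6].

Cuff, Permuter and Cover unified such problems under the name of empirical coordination, where the sequences at the terminals must have a prescribed joint type [7]. Bereyhi, Bahrami, Mirmohseni and Aref posed this problem for the Triangular Multiterminal Network (TMN), which is the cascade together with a direct link, and gave inner and outer bounds [8]. Sefidgaran and Tchamkerten studied function computation on the same network [9]. For independent sources, their inner bound is tight if the cooperation link or the direct link is absent, or if any one link is unlimited. This makes a function of independent sources a natural first case in which to seek the whole region of the TMN.

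Several other problems of information theory are known to be undecidable. They include network coding over arbitrary graphs [10], the capacity of channels with memory [11], and the capacity of Gaussian relay networks [12]. Reference [12] also describes results of Peng on discrete relay and interference channels. Closest in method is the proof that quantum capacity is uncomputable [13]. It starts, as we do, from the subgroup tests of [14], [15], and uses entropies to force a matching between positions of a block. These results concern channels or networks of unbounded size, and do not apply to the TMN.

In this paper we show that the region of the TMN cannot be approximated within any additive constant, even for a function of independent uniform sources. The alphabets are part of the input. In our instances the first terminal must commit to a description of its source. The second terminal chooses projections of that description to forward, subject to constraints unknown to the first. An entropy inequality shows that a low rate forces these choices to agree along matchings of the time indices, and the matchings must pass a subgroup test.

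Section II defines the problems and Section III states the results. Section IV presents the two examples that serve as hard instances. The proofs are in Section V.

## II. Problem Definition

All alphabets are finite, logarithms are to base two, and $[n]=\{1,\dots,n\}$. Terminals $\mathcal T_X$ and $\mathcal T_Y$ observe $X^n$ and $Y^n$, drawn i.i.d. from $p(x,y)$. Terminal $\mathcal T_Z$ produces $Z^n$.

**Definition 1 (Code).** A code with rates $(R_1,R_2,R_3)$ consists of maps
$$M_1=m_1(X^n),\quad M_3=m_3(X^n),\quad M_2=m_2(M_1,Y^n),\quad Z^n=z^n(M_2,M_3),$$
where $M_j$ takes at most $2^{nR_j}$ values. A cascade code has $R_3=0$.

**Definition 2 (Capacity Region).** A rate triple is achievable for $p(x,y)p(z|x,y)$ if, for some sequence of codes with these rates, the joint type of $(X^n,Y^n,Z^n)$ converges to that distribution in probability. The capacity region is the set of achievable triples.

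We write $\mathcal R(f)$ for the region when $X,Y$ are independent and uniform and $Z=f(X,Y)$. Achievability then means that $\frac1n\sum_i\Pr\{Z_i\ne f(X_i,Y_i)\}\to0$.

The following auxiliary problem is used in both reductions.

**Definition 3 (Selection Problem).** A selection problem consists of:

- finite sets $\mathcal A$ of *data*, $\mathcal W$ of *pads*, $\mathcal Q$ of *requests*, $\mathcal C$ of *cards* and $\mathcal V$ of *values*, with $|\mathcal Q|\ge2$;
- a nonempty set $\mathcal C(q)\subseteq\mathcal C$ of admissible cards for each request $q$;
- a map $\psi:\mathcal A\times\mathcal W\times\mathcal C\to\mathcal V$ that is injective in its second argument.

Put $\kappa=\lceil\log(|\mathcal Q||\mathcal C|)\rceil$ and $u=\lceil\log(|\mathcal A||\mathcal W|)\rceil$.

**Definition 4 (Scheme).** A scheme is a joint law of $(A^n,W^n,Q^n,C^n)$ in which $A^n$ and $Q^n$ are uniform, $(A^n,W^n)$ is independent of $Q^n$, and $C_i\in\mathcal C(Q_i)$ for all $i$. Its cost is $H(V^n)/n$, where $V_i=\psi(A_i,W_i,C_i)$.

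Thus the pads are chosen before the requests are seen, while the cards may depend on everything.

## III. Main Results

Theorems 1 and 2 concern the triangular and cascade networks. Both are derived from Theorem 3.

**Theorem 1 (Triangular Network).** From a Turing machine $\mathsf M$ and a positive integer $G$, one can compute a function $f$ on finite alphabets and integers $R_1^*,R_2^*,R_3^*$ with the following properties. The sources are independent and uniform.

1. If $\mathsf M$ halts, then $(R_1^*,R_2^*,R_3^*)\in\mathcal R(f)$, even with vanishing block error probability.
2. If $\mathsf M$ does not halt, then $(R_1^*+G,R_2^*+G,R_3^*+G)\notin\mathcal R(f)$.

*Outline of the proof.* The function asks for one of several keys held by $\mathcal T_X$. The direct link is filled by a book of masks. Rare audits force $\mathcal T_X$ to fill the first link with masked keys, indexed by one pad. To unmask a key, $\mathcal T_Z$ must learn a value of the selection problem, and $R_2$ pays for the entropy of these values. Details are in Sections IV-A and V-A.

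*Remark 1.* For independent sources and vanishing block error, single-letter solutions are known when $R_1=0$, when $R_3=0$, and when any one rate is unlimited [9]. The case $R_2=0$ is trivial. Thus the difficulty in Theorem 1 requires all three links to be present and limited.

*Remark 2.* Consider a single-letter region given by finitely many lower bounds on sums of rates, each a rational combination of entropies. Let its auxiliary variables obey Markov and functional constraints and have computably bounded alphabets. The admissible distributions form a compact semialgebraic set. By Tarski's theorem we can decide which cells of a fine grid meet this set. We can therefore approximate the region within one bit by finitely many rational polyhedra, and the same holds for convex hulls of finitely many such regions.

By Theorem 1, no such region is within a constant gap of $\mathcal R(f)$ for all $f$. This covers the inner bounds of [8] and [9] and every fixed multi-letter extension of them, under any computable cardinality bounds.

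**Theorem 2 (Cascade Network).** From $\mathsf M$ and $G$, one can compute finite alphabets, a distortion measure $d(x,y,z)\in\{0,1\}$ and integers $R_1^*,R_2^*$ with the following properties. The sources are independent and uniform.

1. If $\mathsf M$ halts, some cascade code with rates $(R_1^*,R_2^*)$ has distortion zero.
2. If $\mathsf M$ does not halt, no sequence of cascade codes with rates $(R_1^*+G,R_2^*+G)$ has expected average distortion tending to zero as $n\to\infty$.

*Proof.* See Sections IV-B and V-B.

*Remark 3.* Theorems 1 and 2 exclude algorithms that work for all finite alphabets. They make no claim about a fixed alphabet size, and they do not exclude formulas with unbounded auxiliary alphabets.

**Theorem 3 (Selection).** From $\mathsf M$ and a positive integer $G_0$, one can compute a selection problem and an integer $h$ with the following properties.

1. If $\mathsf M$ halts, there is a scheme in which $W^n$ is a function of $A^n$, $C^n$ is a function of $Q^n$, and $V^n$ takes at most $2^{nh}$ values.
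2. If $\mathsf M$ does not halt, every scheme of every length has cost greater than $h+3\kappa+u/|\mathcal Q|+G_0$.

*Proof.* See Section V-C.

## IV. Examples

A simple identity shows why pairing positions helps. Suppose that a card specifies a scalar $t$. Let one position have value $w+ta$ and another have value $a'+tw'$. With the pads $w=a'$ and $w'=a$, the values coincide whenever the two positions use the same $t$. This halves the cost, although $t$ was unknown when the pads were chosen.

We now embed selection problems in the two networks. Fix the selection problem and the integer $h$ given by Theorem 3 for $G_0=2G+7$. In each example, $N$ is a large integer determined in Section V.

### A. Key Distribution with Audits

Let $d$ be the number of pairs $(q,c)$ with $c\in\mathcal C(q)$. The source $X=(A,K,B)$ has the following independent uniform parts:

- a datum $A\in\mathcal A$;
- a key $K_q\in\mathbb F_2^N$ for each $q\in\mathcal Q$;
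- a mask $B_{q,c,v}\in\mathbb F_2^N$ for each $q\in\mathcal Q$, $c\in\mathcal C(q)$ and $v\in\mathcal V$.

Define ciphertexts $E_{q,c,v}=K_q+B_{q,c,v}$. A *ticket* is an element of $\Theta=\mathcal A\times\mathcal W\times(\mathbb F_2^N)^d$. The tickets *valid* for $X$ are
$$\Big(A,\ w,\ \big(E_{q,c,\psi(A,w,c)}\big)_{q\in\mathcal Q,\,c\in\mathcal C(q)}\Big),\qquad w\in\mathcal W.$$
Since $\psi$ is injective in $w$, different valid tickets use ciphertexts with disjoint sets of indices.

Put $\mu=|\mathcal W|+u+G$, let $N$ be a multiple of $\mu$, and set
$$\lambda=dN/\mu,\qquad \alpha=1/(dN+u),\qquad L=\lambda/\alpha .$$
The source $Y=(Q,F,\Phi)$ consists of a request $Q$, a flag $F\in[1/\alpha]$ and a table $\Phi:\Theta\to\{0,1\}^L$, all independent and uniform. A position is *audited* if $F=1$.

The function $f(X,Y)$ always contains $(B,K_Q)$. At an audited position it also contains $X$ and the entries $\Phi(\theta)$ for all tickets $\theta$ that are *not* valid for $X$. The rates are
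$$R_1^*=dN+u,\qquad R_2^*=\lambda(|\Theta|-1)+N+h+\kappa+3,\qquad R_3^*=d|\mathcal V|N. \tag{1}$$

If $\mathsf M$ halts, repeat the scheme of Theorem 3 over many blocks. Terminal $\mathcal T_X$ sends the masks to $\mathcal T_Z$, and sends the valid ticket with pad $W_i$ to $\mathcal T_Y$. Terminal $\mathcal T_Y$ sends the requests, the cards, $V^n$, the ciphertexts $E_{i,Q_i,C_i,V_i}$, and one bit per position to mark the audits. Then $\mathcal T_Z$ can unmask the requested keys.

At an audited position, $\mathcal T_Y$ also sends its ticket and the table entries of all other tickets. The ticket and the masks determine $X_i$. The mean rate of $\mathcal T_Y$ is at most $R_2^*-1$, so the law of large numbers gives part 1 of Theorem 1.

### B. Rate Distortion in the Cascade

Let $X=(A,(K_w)_{w\in\mathcal W})$ and $Y=(Q,T)$, where $K_w,T\in\mathbb F_2^N$ and all parts are independent and uniform. An output $Z=(C,V,\sigma)\in\mathcal C\times\mathcal V\times\mathbb F_2$ has distortion zero if $C\in\mathcal C(Q)$ and, for some $w$,
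$$V=\psi(A,w,C),\qquad \sigma=K_w\cdot T .$$
Otherwise the distortion is one. The pad $w$ is determined by $(A,Z)$. Put $R_1^*=N+u$ and $R_2^*=h+\kappa+1$.

If $\mathsf M$ halts, $\mathcal T_X$ sends $(A_i,W_i,K_{i,W_i})$ for each $i$. Terminal $\mathcal T_Y$ sends $C^n$, $V^n$ and $\sigma^n$. This proves part 1 of Theorem 2.

## V. Proofs

We begin with two cited results and a counting bound. Superscripts $n$ are usually omitted, and symbols introduced in a subsection are local to it.

Let $\mathbb B$ be the ball of radius $\ell\ge1$ in the free group on a nonempty finite set $S$. Let $\mathfrak A$ be a family of subsets of $\mathbb B$. Given an action of the free group on $[n]$, call a point $i$ *accepted* if $\{g\in\mathbb B:g\cdot i=i\}\in\mathfrak A$.

**Lemma 1** ([14, Theorems 7.3 and 7.4], [15, Theorem 1.1]). From $\mathsf M$ one can compute $S,\ell,\mathfrak A$ and a rational $\gamma\in(0,1)$ with the following properties. If $\mathsf M$ halts, some finite action has all its points accepted. Otherwise, in every finite action, at most a fraction $1-\gamma$ of the points is accepted.

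The cited papers use a randomly chosen challenge. Here $\mathfrak A$ consists of the sets that pass every challenge of positive probability, which preserves both conclusions.

**Lemma 2** (Strong functional representation [16]). For finite random variables $U,V$, one can realize $V$ as a function of $U$ and a variable $\xi$ independent of $U$, with
$$H(V|\xi)\le I(U;V)+\log(I(U;V)+1)+4 .$$

**Lemma 3.** Let $O$ be a function of a uniform vector over $\mathbb F_2$. If each event $\{O=o\}$ lies in an affine subspace of codimension $r(o)$, then $H(O)\ge\mathbb E\,r(O)$.

Indeed, $\Pr\{O=o\}\le2^{-r(o)}$.

### A. Proof of Theorem 1

Suppose that $\mathsf M$ does not halt, but codes with rates $R_j^*+G$ have average symbol error $\delta_n\to0$. We construct a scheme that contradicts Theorem 3.

Terms $o(n)$ refer to $n\to\infty$ with the instance fixed. The constants in $O(\cdot)$ are computable from the selection problem and $G$, and *do not depend on $N$*. Such bounds hold for all sufficiently large $n$. We write $K_Q=(K_{i,Q_i})_{i\le n}$.

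*Step 1: The cost of the audits.* Put $\beta=\sqrt{\delta_n}+1/n$, which is eventually below $1/2$. Given $M_1$, call a ticket *trusted* at position $i$ if its conditional probability of being invalid for $X_i$ is below $\beta$. Two tickets with the same first components $(a,w)$ cannot both be valid, so at most one of them is trusted.

Let $J_i\subseteq\mathcal W$ be the set of pads whose valid tickets are trusted. It is a function of $X^n$. Put $\bar\jmath=\frac1n\sum_i\mathbb E|J_i|$. The average number of trusted tickets per position is $\bar\jmath+o(1)$.

Fix values of $(M_1,Q,F)$, an audited position $i$ and an untrusted ticket $\theta$. Let $e$ be the conditional error probability at $i$. Under this conditioning, $X$ is independent of $(M_2,\Phi)$. Some value $x$ for which $\theta$ is invalid has conditional error at most $e/\beta$. With its input $m_3(x)$ fixed, the decoder therefore estimates $\Phi_i(\theta)$ from $M_2$ with error at most $e/\beta$.

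By Fano's inequality, $M_2$ carries at least $L-2\sqrt{e/\beta}-Le/\beta$ bits about this entry. The table entries are independent, so these bounds add. Averaging, and using Jensen's inequality and $\delta_n/\beta\to0$, we obtain
$$H(M_2|M_1,Q,F)\ge n\lambda(|\Theta|-\bar\jmath)-o(n).$$
By (1), it follows that
$$I(M_1;M_2|Q,F)\le n\big(N+h+\kappa+3+G+\lambda(\bar\jmath-1)\big)+o(n). \tag{2}$$

*Step 2: Removing the tables.* Apply Lemma 2 to $(M_1,M_2)$ for each value of $(Q,F)$. Let $\xi$ collect $F$ and the resulting independent variables, and put $\Gamma=(Q,\xi)$.

We may now take $M_2$ to be a function of $(M_1,\Gamma)$, with $X,Q,\xi$ independent and $H(M_2|\Gamma)$ bounded by the right side of (2). The law of $(X,Q,M_2,M_3)$ is unchanged, so Fano's inequality gives
$$H(B,K_Q|M_2,M_3)=o(n). \tag{3}$$
Since $H(B,K_Q|\Gamma)=n(R_3^*+N)$, we get
$$0\le H(M_2,M_3|B,K_Q,\Gamma)\le n\big(h+\kappa+3+2G+\lambda(\bar\jmath-1)\big)+o(n). \tag{4}$$

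*Step 3: The messages of $\mathcal T_X$.* Let $E[J]$ list the ciphertexts of the valid trusted tickets. It is a function of $(M_1,A,J)$. Each of these ciphertexts has its own mask, so Lemma 3 gives
$$ndN\bar\jmath\le H(J,E[J]\,|\,A)\le H(J,M_1|A)\le n(dN+\mu). \tag{5}$$
As $dN=\lambda\mu$, this yields $\lambda(\bar\jmath-1)\le1$. By (4),
$$H(M_2,M_3|B,K_Q,\Gamma)\le nh',\qquad h'=h+\kappa+2G+5. \tag{6}$$
Inequality (4) also gives $\lambda(1-\bar\jmath)\le h'$. The two ends of (5) therefore differ by at most $n\mu(1+h')$, and hence
$$H(M_1|A,J,E[J])=O(n). \tag{7}$$

Next, every function $T$ of $X$ satisfies
$$I(T;K_Q|B,\Gamma)\le H(T|B)/|\mathcal Q|. \tag{8}$$
To see this, drop the independent variable $\xi$ and identify $\mathcal Q$ with a cyclic group. Given $(B,Q)$, the $|\mathcal Q|$ vectors $K_{Q+j}$ are independent. The quantities $I(T;K_{Q+j}|B,Q)$ are equal, and their sum is at most $H(T|B)$.

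Taking $T=M_3$ and using (6), we find
$$H(M_3|B)\le2nh'. \tag{9}$$

*Step 4: A second source sequence.* Let $X'$ be a conditionally independent copy of $X$ given
$$\Psi=(\Gamma,B,K_Q,M_2,M_3).$$
Primes denote quantities computed from $X'$. The two copies share $B$, $K_Q$ and $M_2$. Let $\mathcal D$ be the set of positions $i$ such that
$$\psi(A_i,w,c)\ne\psi(A_i',w',c)\quad\text{for all }w\in J_i,\ w'\in J_i',\ c\in\mathcal C(Q_i).$$
We claim that
$$\mathbb E|\mathcal D|=O(n/N). \tag{10}$$

Consider the vector made of $B$, $K_Q$, the other keys of $X$ and the other keys of $X'$. We have $H(X,X'|\Gamma)=H(X)+H(X|\Psi)$. By (6), the entropy of our vector given $\Gamma$ is therefore within $nh'$ of its length in bits. Now condition on
$$\Gamma^+=(\Gamma,A,J,A',J'),$$
which determines $\mathcal D$. The entropy is still within $O(n)$ of the length.

Split the vector into three parts:

- $K_{\mathcal D}=(K_{i,Q_i})_{i\in\mathcal D}$;
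- $B^+$, the masks $B_{i,Q_i,c,\psi(A_i',w',c)}$ with $i\in\mathcal D$, $w'\in J_i'$ and $c\in\mathcal C(Q_i)$;
- $O$, all remaining entries.

Obtain $E^+$ by adding to each mask in $B^+$ its key from $K_{\mathcal D}$. Replacing $B^+$ by $E^+$ is a bijection of the whole vector. Therefore
$$I(K_{\mathcal D};E^+|O,\Gamma^+)=O(n),\qquad H(K_{\mathcal D}|B^+,O,\Gamma^+)\ge N\,\mathbb E|\mathcal D|-O(n). \tag{11}$$

By the definition of $\mathcal D$, no mask of $B^+$ is used in $E[J]$. Given $\Gamma^+$, the list $E[J]$ is thus a function of $(K_{\mathcal D},O)$, while $E'[J']$ is a function of $(E^+,O)$. Applying (7) to each copy gives
$$H(M_2|O,\Gamma^+)\le H(M_2|K_{\mathcal D},O,\Gamma^+)+H(M_2|E^+,O,\Gamma^+)+I(K_{\mathcal D};E^+|O,\Gamma^+)=O(n).$$
Together with (9) and (3), this shows that $H(K_{\mathcal D}|B^+,O,\Gamma^+)=O(n)$. Comparison with (11) proves (10).

*Step 5: The scheme.* If $J_i$ is empty, then $i\in\mathcal D$. Also $\bar\jmath\le1+O(1/N)$. So $|J_i|=1$ outside an expected $O(n/N)$ positions, and the same holds for $J'$.

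Let $W_i$ be the first element of $J_i$, or a fixed pad if $J_i$ is empty. Put $U=(A,W)$. Choose $C_i\in\mathcal C(Q_i)$ with $\psi(U_i,C_i)=\psi(U_i',C_i)$ whenever this is possible, and arbitrarily in $\mathcal C(Q_i)$ otherwise. By (10), equality fails at an expected $O(n/N)$ positions. For $V_i=\psi(U_i,C_i)$ we thus have
$$H(V|U)\le n\kappa,\qquad H(V|U')\le n\big(\kappa+1+O(1/N)\big).$$
Fix $N$ so large that the last bound is at most $n(\kappa+2)$. By (8) and (6),
$$I(U;U'|B)\le I(U;\Psi|B)\le nu/|\mathcal Q|+nh'.$$
Consequently
$$H(V|B)\le I(U;U'|B)+H(V|U')+H(V|U)\le n\big(h+3\kappa+u/|\mathcal Q|+2G+7\big).$$

Given any value of $B$, the variables $(A,W,Q,C)$ form a scheme. One of these schemes contradicts Theorem 3. ∎

### B. Proof of Theorem 2

Suppose that $\mathsf M$ does not halt and that the distortion tends to zero at rates $R_j^*+G$. Replace each output of distortion one by an output of distortion zero, chosen as a function of $(X_i,Y_i)$. The corrected sequence $\tilde Z$ satisfies $H(\tilde Z|Z)=o(n)$. Write $W_i(Y)$ for the pad determined by $(A_i,\tilde Z_i)$, suppressing the dependence on $X$.

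Let $Y'$ be an independent copy of $Y$. For $t\in\mathbb F_2^N$, obtain $Y+t$ by adding $t$ to every $T_i$. Run the code with the same $X$ on all $2^{N+1}$ inputs $Y+t$ and $Y'+t$. Let $O$ list the corrected pads and bits $\sigma$ of these runs. All runs share $M_1$, so
$$H(O|A,Y,Y')\le n(N+u+G)+o(n). \tag{12}$$

At each position, every value of $T_i$ occurs in exactly two runs. A pad used in a fraction $\phi$ of the runs therefore yields at least $N+\log\phi$ independent linear equations on its key.

Put $\epsilon=1/(3|\mathcal V|)$. Call a position *split* if its most frequent pad has frequency below $1-\epsilon$. The most frequent pad always has $\phi\ge2^{-u}$. At a split position, a second pad has $\phi\ge\epsilon2^{-u}$. By Lemma 3 and (12), the expected fraction of split positions is at most
$$\frac{2u+G+o(1)}{N-u-\log(1/\epsilon)} .$$
Choose $N$ so that this is below $\epsilon$ for large $n$.

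Each pair $(Y+t,Y'+t')$ has the law of $(Y,Y')$. Averaging over $t,t'$ gives
$$\frac1n\sum_i\Pr\{W_i(Y)\ne W_i(Y')\}\le3\epsilon .$$
Fix a value $y'$ of $Y'$ for which this still holds. Then $W^*=W(y')$ is a function of $X$. Together with the cards of $\tilde Z$ it defines a scheme, whose values agree with those of $\tilde Z$ wherever $W_i^*=W_i(Y)$. Its cost is at most
$$R_2^*+G+1+3\epsilon\log|\mathcal V|+o(1)\le h+\kappa+G+4 ,$$
which contradicts Theorem 3. ∎

### C. Proof of Theorem 3

#### 1) Labels and slopes

Take $S,\ell,\mathfrak A,\gamma$ from Lemma 1 and put $m=|S|$. Add the set $\{1,s\}$ to $\mathfrak A$ for one $s\in S$. This set is not closed under inverses, so no point changes its status. It ensures that admissible cards will exist.

Choose $k$ with $|\mathbb B|2^{-k}\le\gamma/2$. A *name* is an element of $\{\pm1\}^{2k}$. Put $\mathbb B_s=\{g\in\mathbb B:gs\in\mathbb B\}$. A *label* is a tuple
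$$\big(s,\ \tau_L,\ \tau_R,\ b,\ (y_g)_{g\in\mathbb B_s}\big),$$
consisting of a generator $s$, two *tags* in $\mathbb Z_5$, a *probe* $b\in\{\pm1\}$ and a list of names.

**Lemma 4.** One can compute a prime $p$ and assign distinct nonzero *slopes* in $\mathbb F_p$ to the labels so that every ordered tuple $(t_1,\dots,t_5)$ of distinct slopes is determined by the two numbers
$$\chi_j=\frac{(t_1-t_j)(t_3-t_2)}{(t_j-t_2)(t_1-t_3)},\qquad j=4,5 .$$

*Proof.* First regard the slopes as indeterminates. By unique factorization, $(\chi_4,\chi_5)$ determines the tuple. Indeed, $t_4$ occurs only in $\chi_4$ and $t_5$ only in $\chi_5$. The partners of $t_4$ in the numerator and denominator are $t_1$ and $t_2$.

Each pair of different tuples thus gives a nonzero integer polynomial whose nonvanishing separates them. Find distinct positive integers at which none of these finitely many polynomials vanishes. Take $p$ larger than these integers and the absolute values of the polynomials there. ∎

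#### 2) An entropy inequality

Let $\mathbb G=\mathbb F_p^r$ and $\rho=r\log p$. Let $\Omega$ be a finite set, partitioned into $\Omega_L$ and $\Omega_R$. Let $t_1,\dots,t_5$ be fixed functions from $\Omega$ to the slopes, with five distinct values at every point. Functions on $\Omega$ act on $\mathbb G^\Omega$ by pointwise multiplication.

A *cell* is a level set of $(t_1,\dots,t_5)$. For a cell $e$, put $L_e=|e\cap\Omega_L|$ and $R_e=|e\cap\Omega_R|$.

**Lemma 5.** For any jointly distributed $U,U'\in\mathbb G^\Omega$, put
$$V_j=U+t_jU',\qquad P=(U'|_{\Omega_L},\,U|_{\Omega_R}),\qquad H_0=|\Omega|\rho/2,$$
$$\Delta=\big(2H_0-H(P)\big)+\sum_{j<l}\big(H(V_j)+H(V_l)-H(P)\big).$$
Then $\rho\sum_e|L_e-R_e|\le C_p\Delta$, where the positive integer $C_p$ is computable from $p$ alone.

The proof uses the entropy sumset calculus of [17], and its first step is the entropic Balog–Szemerédi–Gowers argument of [17], [18]. Bounding one projection by several others goes back to work on the Kakeya problem [19]. Closing a set of multipliers under sums and products is an idea from sum-product theory [20].

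*Proof.* Any two of the $V_j$ determine $(U,U')$, so all eleven terms of $\Delta$ are nonnegative. It follows that, for $j\ne l$,
$$I(V_j;V_l)\le\Delta,\qquad |H(V_j)-H_0|\le\tfrac32\Delta,\qquad H(P)\ge2H_0-\Delta. \tag{13}$$

Define $\langle\zeta|\xi\rangle=H(\zeta+\xi)-H(\xi)=I(\zeta;\zeta+\xi)$, where $\zeta$ and $\xi$ are replaced by independent copies. Note that $H(\zeta)\le H(\xi)+\langle\zeta|\xi\rangle$. We use four rules. In the last two, $\zeta$ and $\zeta'$ may be dependent.

- (a) $\langle\zeta|\xi\rangle\le\langle\zeta|\zeta'\rangle+\langle\zeta'|\xi\rangle$.
- (b) $\langle c\zeta|c\xi\rangle\le\langle\zeta|\xi\rangle$ for every linear map $c$.
- (c) $\langle\zeta+\zeta'|\xi\rangle\le\langle\zeta|\xi\rangle+\langle\zeta'|\xi\rangle+\langle\xi|\xi\rangle$.
- (d) $\langle\zeta+\zeta'|\xi\rangle\le\langle\zeta|\xi\rangle+I(\zeta+\zeta';\zeta')$.

Rule (a) follows from $H(\zeta+\xi)\le H(\zeta+\zeta'+\xi)$ and $I(\zeta;\zeta+\zeta'+\xi)\le I(\zeta;\zeta+\zeta')$ for independent variables. Rule (b) is data processing. For (c), take two fresh copies $\xi_1,\xi_2$ of $\xi$. Then
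$$H(\zeta+\zeta'+\xi_1)\le H(\xi_1+\xi_2)+I(\zeta,\zeta';\,\zeta+\xi_1,\zeta'+\xi_2),$$
and the last term is at most $\langle\zeta|\xi\rangle+\langle\zeta'|\xi\rangle$. For (d), write
$$H(\zeta+\zeta'+\xi)=H(\zeta+\xi|\zeta')+I(\zeta';\zeta+\zeta'+\xi),$$
drop the conditioning, and apply data processing.

*Step 1: Making $\langle V_1|V_1\rangle$ small.* For $j\ge3$ put $\beta_j=(t_1-t_j)/(t_j-t_2)$. Then $V_1+\beta_jV_2$ is an invertible multiple of $V_j$.

Write $F=V_1$, $T=\beta_3V_2$ and $\Sigma=F+T$. Let $(F_1,T_1)$ and $(F_2,T_2)$ be conditionally independent copies of $(F,T)$ given $\Sigma$. Put
$$\Xi=F_1+F_2-\Sigma=F_1-T_2=F_2-T_1.$$
Submodularity gives $H(\Xi)\le H(\Xi,F_1)+H(\Xi,F_2)-H(\Xi,F_1,F_2)$. Each of the first two terms is at most $H(F)+H(T)$, and the third entropy equals $2H(F,T)-H(\Sigma)$. Hence
$$H(F_1+F_2|\Sigma)\le H(\Xi)\le H(V_3)+2\Delta .$$
Also $H(F|\Sigma)\ge H(V_1)-\Delta$. So the quantity $\langle F|F\rangle$, computed under the conditional law given $\Sigma$, has mean at most $6\Delta$.

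Generate $\Sigma^*$ from $V_1$ through the channel $P_{\Sigma|V_1}$, conditionally independently of $(U,U')$. Then $I(\Sigma^*;U,U')=I(V_1;V_3)\le\Delta$. The value of $\Delta$ under the conditional law given $\Sigma^*$ therefore has mean at most $12\Delta$.

Condition on a suitable value of $\Sigma^*$. We may then assume that $\langle V_1|V_1\rangle\le18\Delta$ and that (13) holds with $18\Delta$ in place of $\Delta$. The cells are unaffected.

*Step 2: Multipliers.* Write $\zeta\prec\xi$ if $\langle\zeta|\xi\rangle=O_p(\Delta)$. The rules will be used a number of times bounded by a computable function of $p$.

By (d) and (13), $V_1+\beta_jV_2\prec V_1$. Adding $V_1$ another $p-1$ times and using (c), we get $\beta_jV_2\prec V_1$ for $j=3,4,5$. The entropies of $V_1$ and $V_2$ differ by $O(\Delta)$, so also $V_1\prec\beta_3V_2$. Since $\chi_j=\beta_j/\beta_3$, rules (b) and (a) give
$$\chi_jV_1\prec\beta_jV_2\prec V_1,\qquad j=4,5 .$$

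If $cV_1\prec V_1$ and $c'V_1\prec V_1$, then $(c+c')V_1\prec V_1$ by (c), and $cc'V_1\prec V_1$ by (b) and (a). By Lemma 4, every function $c:\Omega\to\mathbb F_p$ that is constant on cells is a polynomial in $\chi_4,\chi_5$ of degree below $p$ in each variable. Thus $cV_1\prec V_1$ for every such $c$. Likewise $cV_2\prec(c/\beta_3)V_1\prec V_1$.

Both $U$ and $U'$ have the form $cV_1+c'V_2$ with such coefficients. Hence $U\prec V_1$ and $U'\prec V_1$.

*Step 3: Counting.* There are at most $p^2$ cells. By (c), the sum of independent copies of the vectors $\mathbf 1_eV_1$ is $\prec V_1$. Therefore
$$\sum_eH(V_1|_e)\le H_0+O_p(\Delta).$$
Apply (b) to the restrictions to $\Omega_L$ and $\Omega_R$. This gives
$$2H_0-18\Delta\le H(P)\le H(V_1|_{\Omega_L})+H(V_1|_{\Omega_R})+O_p(\Delta).$$
The two sides of a cell $e$ contribute at most $H(V_1|_e)+\rho\min(L_e,R_e)$ to the right side. Hence $\rho\sum_e\min(L_e,R_e)\ge H_0-O_p(\Delta)$. Since $\rho\sum_e(L_e+R_e)=2H_0$, the lemma follows. ∎

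#### 3) The selection problem

Put
$$\eta=\frac{\gamma}{100k\ell m|\mathbb B|^2},\qquad \epsilon=\frac{\eta}{31mC_p}.$$
A request consists of a tag $\tau\in\mathbb Z_5$, a probe $b\in\{\pm1\}$, an *identifier* $D\in\{\pm1\}^k$, and an unused symbol from a set of size $\lceil10/\epsilon\rceil$.

Each position has $2m$ *ports*, namely $(s,L)$ and $(s,R)$ for $s\in S$. A card consists of names $x(g)$ for $g\in\mathbb B$ and one label for each port. It is admissible if the following conditions hold.

- The first half of $x(1)$ is $D$, and $\{g:x(g)=x(1)\}\in\mathfrak A$.
- The label at $(s,L)$ has generator $s$, tag $\tau_L=\tau$, and names $y_g=x(gs)$.
- The label at $(s,R)$ has generator $s$, tag $\tau_R=\tau$, probe $b$, and names $y_g=x(g)$.

These definitions fix $\kappa$ independently of $r$. Choose $r$ with $\epsilon m\rho/2\ge3\kappa+G_0+1$, and put $h=\lceil m\rho\rceil$.

Let $\mathcal A=\mathcal W=\mathcal V=\mathbb G^{2m}$, with one coordinate per port. At a port with datum $a$, pad $w$ and a label of slope $t$, define
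$$\psi=\begin{cases}w+ta&\text{at a left port},\\ a+tw&\text{at a right port.}\end{cases}$$
This is injective in $w$. Also $u\le5m\rho$, so $u/|\mathcal Q|\le\epsilon m\rho/2$. For part 2 it therefore suffices to exclude schemes of cost at most $(1+\epsilon)m\rho$.

#### 4) The halting case

Take an action on $[n]$ with every point accepted. The graph joining $i$ to the points $g\cdot i\ne i$, $g\in\mathbb B$, has degree below $|\mathbb B|$. Color it properly with elements of $\{\pm1\}^k$.

Let the name of $i$ be $D_i$ followed by its color, and let $x_i(g)$ be the name of $g\cdot i$. Then $x_i(g)=x_i(1)$ exactly when $g\cdot i=i$.

For $j=s\cdot i$, match port $(s,L)$ of $i$ with port $(s,R)$ of $j$. Give both the label
$$\big(s,\tau_i,\tau_j,b_j,(x_j(g))_{g\in\mathbb B_s}\big).$$
The cards are admissible because $x_i(gs)=x_j(g)$.

Let the pad of each port be the datum of its partner. Matched ports then have equal values, so $V^n$ takes at most $2^{nm\rho}$ values. This proves part 1.

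#### 5) The non-halting case

Suppose that a scheme has cost at most $(1+\epsilon)m\rho$. Write its cards as a function of $(A,W,Q,\xi)$, where $\xi$ is independent randomness. We will construct an action that violates Lemma 1.

*Step 1: Five runs.* Run this function with the same $(A,W,\xi)$ on five request sequences. Require each sequence to be uniform and independent of $(A,W,\xi)$, and require the five tags at each position to be distinct. The joint law is otherwise arbitrary.

Condition on all the cards of the five runs. Apply Lemma 5 to the $2mn$ ports, with $(U,U')=(W,A)$ at left ports and $(U,U')=(A,W)$ at right ports. The tags make the five slopes at each port distinct. Here $P=A$, $H_0=nm\rho$, and $V_j$ is the value sequence of run $j$.

The conditional entropy of each $V_j$ is at most $(1+\epsilon)H_0$. That of $A$ is at least $2H_0-5n\kappa\ge(2-\epsilon)H_0$. So $\mathbb E\Delta\le31\epsilon H_0$, and
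$$\mathbb E\sum_e|L_e-R_e|\le\eta n .$$

Let $\overline{\mathbb E}$ and $\overline{\Pr}$ include an average over $i\in[n]$. Labels record their generator. Hence, for each $s$ and each function $\varphi$ of five labels with $|\varphi|\le1$,
$$\Big|\overline{\mathbb E}\,\varphi\big(\text{labels at port }(s,L)\text{ of }i\big)-\overline{\mathbb E}\,\varphi\big(\text{labels at port }(s,R)\text{ of }i\big)\Big|\le\eta. \tag{14}$$

We use the following runs. Run 1 has uniform requests, with tags $\tau_i$ and identifiers $D_i$. Run $j\ge2$ has tags $\tau_i+j-1$, the same unused symbols, and the identifiers of one fresh uniform vector $D'$.

Let $\omega$ collect $(A,W,\xi)$, $D'$, and all parts of the requests of run 1 except $D$. The probe vectors of runs $2,\dots,5$ will be coupled in several ways. Each will be uniform given $(\omega,D)$, so (14) will apply.

*Step 2: Left ports copy single positions.* This step adapts the linearity test of [21] and its noisy version [22]. Fix $s$. For $j\ge2$, let $f_j(b)$ be the probe entry of the label at port $(s,L)$ of $i$ in run $j$, when that run has probe vector $b\in\{\pm1\}^n$. The function $f_j$ depends on $(i,\omega)$. At the right port of $i$, the probe entry is $b_i$.

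Let $b,b'$ be independent and uniform. Let $\nu$ be an independent vector of i.i.d. signs with mean $1/2$. Products of vectors are coordinatewise. Three applications of (14) give
$$\overline{\mathbb E}f_2(b)f_3(b)\ge1-\eta,\qquad \overline{\mathbb E}f_2(b)f_3(-b)\le-1+\eta, \tag{15}$$
$$\overline{\mathbb E}f_2(b)f_3(b')f_4(bb'\nu)\ge\tfrac12-\eta. \tag{16}$$

Write $\hat f_j(I)$, $I\subseteq[n]$, for the Fourier coefficients. We have
$$2\hat f_2(\emptyset)=\mathbb E_b[f_2(b)-f_3(b)]+\mathbb E_b[f_2(b)+f_3(-b)],$$
so (15) gives $\overline{\mathbb E}|\hat f_2(\emptyset)|\le\eta$.

Let $\phi(i)$ maximize $|\hat f_2(\{l\})|$ over $l\in[n]$, and call the maximum $\mu_i$. For fixed $(i,\omega)$, the expectation in (16) equals
$$\sum_{I}2^{-|I|}\hat f_2(I)\hat f_3(I)\hat f_4(I)\le|\hat f_2(\emptyset)|+\max\Big(\frac{\mu_i}2,\frac14\Big)\le|\hat f_2(\emptyset)|+\frac{1+\mu_i}4 .$$
Here we used $\sum_I|\hat f_3(I)\hat f_4(I)|\le1$. Hence $\overline{\mathbb E}\mu_i\ge1-8\eta$.

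It follows that $f_2(b)=\pm b_{\phi(i)}$ except with probability $4\eta$, where the sign depends only on $(i,\omega)$. By (15), $f_3(b)$ equals the same expression except with probability $5\eta$. For every $z\in\{\pm1\}^n$ that is a function of $(\omega,D)$, the vector $bz$ is uniform given $(\omega,D)$. Therefore
$$\overline{\Pr}\{f_2(b)f_3(bz)\ne z_{\phi(i)}\}\le9\eta. \tag{17}$$

*Step 3: The map $\phi$ is nearly a permutation.* Let $z$ be $+1$ on the image of $\phi$ and $-1$ elsewhere. Use the probe vectors $b$ and $bz$ in runs 2 and 3. By (17), the product of their probe entries has mean at least $1-18\eta$ on left ports. On right ports this product is $z_i$.

By (14), the expected fraction of points outside the image is at most $10\eta$. We can therefore change $\phi$ on an expected fraction at most $10\eta$ of the points to obtain a permutation $\pi_s$. These permutations define an action of the free group that depends only on $\omega$.

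*Step 4: Names follow the action.* Fix $g\in\mathbb B_s$ and one of the $2k$ coordinates of a name. In run 1, let $z_i$ be that coordinate of $x_i(g)$, and let $z_i'$ be that coordinate of $x_i(gs)$. They occupy the same entry of the right and left labels, respectively.

Again use the probe vectors $b$ and $bz$ in runs 2 and 3. On right ports, the product of this entry with the two probe entries is $z_i\cdot b_i\cdot b_iz_i=1$. By (14),
$$\overline{\Pr}\{z_i'\ne f_2(b)f_3(bz)\}\le\eta/2 .$$
With (17) and Step 3, this gives $\overline{\Pr}\{z_i'\ne z_{\pi_s(i)}\}\le20\eta$.

Call $(i,s)$ *bad* unless
$$x_i(gs)=x_{s\cdot i}(g)\quad\text{for all }g\in\mathbb B_s. \tag{18}$$
The expected number of bad pairs is at most $40km|\mathbb B|\eta n$.

Identity (18) removes a final letter $s$ from a word. Applied at the point $s^{-1}\cdot i$, it removes a final letter $s^{-1}$. Induction along a reduced word $g\in\mathbb B$ thus gives
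$$x_i(g)=x_{g\cdot i}(1), \tag{19}$$
unless one of at most $\ell$ steps meets a bad pair. Each step permutes $[n]$. So the expected fraction of points at which (19) fails for some $g$ is at most $40k\ell m|\mathbb B|^2\eta=0.4\gamma$.

*Step 5: Acceptance.* The identifiers $D$ are independent of the action. For each $i$, the probability that $D_{g\cdot i}=D_i$ for some $g\in\mathbb B$ with $g\cdot i\ne i$ is therefore at most $|\mathbb B|2^{-k}\le\gamma/2$.

If there is no such coincidence and (19) holds for all $g$, then
$$\{g\in\mathbb B:g\cdot i=i\}=\{g:x_i(g)=x_i(1)\}\in\mathfrak A .$$
The expected fraction of accepted points is thus at least $1-0.9\gamma$. Some value of $\omega$ gives an action that contradicts Lemma 1. ∎

## VI. Conclusion

We showed that no algorithm approximates the empirical coordination capacity region of the TMN within a constant for all finite alphabets. This holds already for lossless computation of a function of independent uniform sources, although that problem is solved whenever one link is absent or unlimited. With a joint distortion measure, the same conclusion holds for the cascade with independent sources. Any computable characterization must therefore restrict the function, the distortion measure, the alphabets or the rates.
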